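# Sharp Bounds on the Eluder Dimension of Generalized Linear Models

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how large the eluder dimension of a generalized linear model can be. Consider dimension $d$, weights of norm at most $R$, and an activation with slopes in $[\mu,L]$. The standard upper bound is $O(d\kappa^2\log T)$, where $\kappa=L/\mu$ and $T=RL/\varepsilon$. Li, Kamath, Foster and Srebro left open whether the factor $\kappa^2$ is necessary. We show that for $T\ge C\kappa$, the worst-case eluder dimension and star number are, respectively,

$$\Theta\Big(d\,\kappa^{\frac{2(d+1)}{d+5}}\log T\Big)\qquad\text{and}\qquad\Theta\Big(d\,\kappa^{\frac{2(d-1)}{d+3}}\Big),$$

with absolute constants. Hence the standard bound is tight when $d=\Omega(\log\kappa)$, and loose by a power of $\kappa$ in every fixed dimension. A single leaky ReLU neuron has both of these rates. For the ordinary ReLU, we find the exact exponents of $1/\varepsilon$ to be $(d+1)/2$ and $(d-1)/2$. These results use the definition of eluder dimension with a fixed center. For the original definition, which uses pairs of functions, we show that $\kappa^2$ is necessary in every dimension.

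## 1 Introduction

The **eluder dimension** of Russo and Van Roy [13] measures how long an adversary can keep finding inputs on which past observations say little about an unknown function. It appears in many regret bounds for bandits and reinforcement learning. The basic nonlinear example is the generalized linear model (GLM) $x\mapsto\sigma(\langle w,\phi(x)\rangle)$. Suppose that $\phi$ maps into the unit ball of $\mathbb R^d$, that $\|w\|\le R$, and that the slopes of $\sigma$ lie in $[\mu,L]$. Then the eluder dimension at scale $\varepsilon$ is

$$O\big(d\,\kappa^2\log T\big),\qquad\text{where }\ \kappa:=L/\mu,\quad T:=RL/\varepsilon. \tag{1}$$

This form of the bound is due to Li, Kamath, Foster and Srebro [11, Prop. 4]. They record that it is tight for linear functions, and they leave the factor $\kappa^2$ open. That factor is the whole price charged for nonlinearity, and it is often the largest term in (1).

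**Question 1.** *What is the true dependence of the eluder dimension of GLMs on the slope ratio $\kappa$?*

The proof of (1) compares the model with a linear one and loses a factor $\kappa$ in the comparison. This suggests an answer of the form $d\kappa^\alpha\log T$ for a constant $\alpha$. We show that the exponent depends on the dimension. It is $2/3$ for $d=1$, it is $1$ for $d=3$, and it tends to $2$ as $d$ grows.

Li et al. also show that some condition on the slope is needed, by proving an exponential lower bound for the ReLU [11, Thm. 7]. The leaky ReLU interpolates between this example and linear functions, which raises a second question.

**Question 2.** *How does the eluder dimension of a single neuron change as its activation passes from linear to ReLU?*

### 1.1 Main contributions

We answer both questions with matching upper and lower bounds. We do the same for the star number, the non-sequential counterpart of the eluder dimension.

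1. **Worst-case GLMs (Theorem 2).** We determine the largest eluder dimension and star number for all $d\ge1$, all $\kappa\in[1,\infty]$, and all $T$ above an absolute constant. The bounds match up to an absolute constant factor and an absolute rescaling of $T$.

2. **Single neurons (Theorem 7).** The same two-sided bounds hold for the leaky ReLU neuron with bias on the unit ball of $\mathbb R^d$. Its eluder dimension grows like $T^{(d+1)/2}$ until $T\approx\kappa^{4/(d+5)}$, and logarithmically afterwards. For the ReLU, this raises the exponent $d/2$ of [11] to its optimal value.

3. **The original definition (Theorem 8).** Like [11], we mainly use the eluder dimension with a fixed center. For the definition of [13], we show that (1) is tight in every dimension once $T\ge9\kappa^4$. On one-dimensional GLMs, the two definitions therefore scale as $\kappa^{2/3}$ and $\kappa^2$.

| | $d=1$ | $d=2$ | $d=3$ | general $d$ |
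|---|---|---|---|---|
| Star number | $0$ | $2/5$ | $2/3$ | $2(d-1)/(d+3)$ |
| Eluder dimension | $2/3$ | $6/7$ | $1$ | $2(d+1)/(d+5)$ |
| Eluder dimension with pairs | $2$ | $2$ | $2$ | $2$ |

*Table 1: The optimal exponent of $\kappa$. The previous upper bound was $2$ in every entry.*

### 1.2 Related work

**Upper bounds for GLMs.** The quadratic dependence on $\kappa$ was proved in [13], extended to vector-valued models by Osband and Van Roy [12], and refined inside the logarithm in [11]. It is still the bound used in recent work, for example [10, 14]. We know of no earlier improvement of the exponent for general monotone activations, in any dimension.

**Lower bounds.** The bound $\Omega(d\log T)$ for linear functions appears in [11, Prop. 5], where it is credited to Mahajan. Exponential lower bounds for the ReLU were obtained in [11] and by Dong, Yang and Ma [5]. Brukhim et al. [4] study a related dimension for ReLU bandits. The closest later work is by Bakhtiari et al. [2]. They lower bound an $\ell_1$-eluder dimension of excess-loss classes for self-concordant links. Their result shows that some dependence on a slope ratio is unavoidable in that setting, but it does not identify the exponent.

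**Combinatorial measures.** The results of [11] on binary classes have been developed by Hanneke [8] and by Hanneke and Shaeiri [9]. We consider only real-valued classes.

**Techniques.** Our construction combines two ideas found in [11]: spherical caps from the ReLU bound, and geometric rescaling from the linear bound. The additional step is to place the scales as close together as the caps are deep, and then to balance that depth against the leakage caused by a positive slope.

Our upper bound uses the determinant potential of [13], with epochs defined by the determinant as in Abbasi-Yadkori et al. [1]. Within an epoch we count disjoint caps on an outer parallel body. That device, and the exponent $(d-1)/2$, come from polytope approximation [3, 6], and we claim no novelty for the Euclidean case of Lemma 5. The exponents in Table 1 come from balancing the determinant argument against the cap count.

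## 2 Eluder dimension and star number

The two measures can be defined together. We write $j\prec i$ to mean $j<i$ in the **eluder case**, and $j\ne i$ in the **star case**.

**Definition 1** ([7, 11]). Let $\mathcal F\subseteq(\mathcal X\to\mathbb R)$ and $f^\star\in\mathcal F$. Given $(x_1,f_1),\dots,(x_m,f_m)\in\mathcal X\times\mathcal F$, put $\Delta_{ij}:=f_i(x_j)-f^\star(x_j)$. The sequence is a **witness** at scale $\varepsilon$ with center $f^\star$ if, for every $i\in[m]$,

$$|\Delta_{ii}|>\varepsilon\qquad\text{and}\qquad\sum_{j\prec i}\Delta_{ij}^2\le\varepsilon^2. \tag{2}$$

Take the supremum of $m$ over all centers and all scales $\varepsilon'\ge\varepsilon$. In the eluder case this is the **eluder dimension** $\mathsf{Edim}(\mathcal F,\varepsilon)$. In the star case it is the **star number** $\mathsf{Sdim}(\mathcal F,\varepsilon)$.

The definition of [13] is the eluder case with $\Delta_{ij}:=f_i(x_j)-f_i'(x_j)$, where $f_i'\in\mathcal F$ may depend on $i$. We denote it by $\mathsf{Edim}^{\mathrm{pair}}$. Clearly $\mathsf{Sdim}\le\mathsf{Edim}\le\mathsf{Edim}^{\mathrm{pair}}$.

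A subsequence of a witness is again a witness. The following standard deletion argument lets us shrink the sums in (2) by passing to a subsequence.

**Lemma 1.** *Let $M\ge1$, and let $\rho_{ij}\ge0$ satisfy $\sum_{j\prec i}\rho_{ij}\le M$ for all $i\in[m]$. Then some $I\subseteq[m]$ with $|I|\ge m/(4M)$ satisfies $\sum_{j\in I,\,j\prec i}\rho_{ij}\le1$ for all $i\in I$.*

*Proof.* Select each index independently with probability $1/(2M)$. Then discard each selected $i$ whose sum over selected $j\prec i$ exceeds $1$. By Markov's inequality, a selected index is discarded with probability at most $1/2$. So at least $m/(4M)$ indices remain in expectation. ∎

Throughout, logarithms are natural, $\mathcal B_d(R)$ is the Euclidean ball of radius $R$ in $\mathbb R^d$, and $\|v\|_P:=\sqrt{v^\top Pv}$. All implied constants are absolute.

## 3 Generalized rank and leaky neurons

Fix $L>0$ and $0\le\mu\le L$. Let $\mathcal M_\mu^L$ be the set of $\sigma:\mathbb R\to\mathbb R$ whose difference quotients all lie in $[\mu,L]$. When $\mu=0$ we set $\kappa=\infty$ and $1/\kappa=0$.

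**Definition 2** ([11]). We write $\mathcal M_\mu^L\text{-}\mathsf{rk}(\mathcal F,R)\le d$ if there are $\sigma\in\mathcal M_\mu^L$, $\phi:\mathcal X\to\mathcal B_d(1)$ and $w:\mathcal F\to\mathcal B_d(R)$ such that $f(x)=\sigma(\langle w(f),\phi(x)\rangle)$ for all $f\in\mathcal F$ and $x\in\mathcal X$.

**Example.** Let $\lambda(z):=\max\{Lz,\mu z\}$. The **leaky ReLU neuron** on $\mathcal X=\mathcal B_d(1)$ is

$$\mathcal F^{\mathrm{leaky}}:=\big\{x\mapsto\lambda(\langle\theta,x\rangle+b)\ :\ \|\theta\|^2+b^2\le R^2\big\}.$$

For $L=1$ and $\mu=0$, this is the class $\mathcal F^{\mathrm{relu}}$ of [11]. The bias takes up an extra coordinate. However, a subclass with a fixed bias has rank at most $d$, because the bias can be moved into the activation.

**Normalization.** Given a scale $\varepsilon'$, replace $\sigma(z)$ by $\sigma(\varepsilon'z/L)/\varepsilon'$ and multiply all weights and biases by $L/\varepsilon'$. This divides every function by $\varepsilon'$, and it maps leaky neurons to leaky neurons. The new norm bound is $RL/\varepsilon'$, which is at most $T$ when $\varepsilon'\ge\varepsilon$. In all proofs we may therefore assume that **the scale is $1$, the slopes lie in $[1/\kappa,1]$, and the norm bound is $T$**.

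## 4 Eluder dimension versus the slope ratio

We state the results for both cases at once, using the following notation.

| Case | $\mathsf{dim}$ | $p$ | $\tau$ | $\Phi(T)$ |
|---|---|---|---|---|
| Eluder | $\mathsf{Edim}$ | $(d+1)/2$ | $\kappa^{4/(d+5)}$ | $d\,\min\{T,\tau\}^p\,\log(2+T/\tau)$ |
| Star | $\mathsf{Sdim}$ | $(d-1)/2$ | $\kappa^{4/(d+3)}$ | $d\,\min\{T,\tau\}^p$ |

In both cases $\Phi$ is nondecreasing, $1\le\tau\le\kappa$, and

$$\tau^{p+2}=\kappa^2. \tag{3}$$

**Theorem 2.** *There are absolute constants $c,C>0$ such that the following holds in both cases, for all $d\ge1$, $\kappa\in[1,\infty]$ and $T\ge1/c$.*

*(i) Every class with $\mathcal M_\mu^L\text{-}\mathsf{rk}(\mathcal F,R)\le d$ satisfies $\mathsf{dim}(\mathcal F,\varepsilon)\le C\,\Phi(CT)$.*

*(ii) Some class $\mathcal F\subseteq\mathcal F^{\mathrm{leaky}}$ with $\mathcal M_\mu^L\text{-}\mathsf{rk}(\mathcal F,R)\le d$ satisfies $\mathsf{dim}(\mathcal F,\varepsilon)\ge c\,\Phi(cT)$.*

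If $T\ge\kappa/c$, the minimum in $\Phi$ equals $\tau$ in both bounds. In the eluder case we also have $\tau\le T^{2/3}$, so the logarithm is $\Theta(\log T)$. This answers Question 1.

**Corollary 3.** *For $T\ge\kappa/c$, the largest eluder dimension and star number of a class with $\mathcal M_\mu^L\text{-}\mathsf{rk}(\mathcal F,R)\le d$ are*

$$\Theta\big(d\,\kappa^{2-8/(d+5)}\log T\big)\qquad\text{and}\qquad\Theta\big(d\,\kappa^{2-8/(d+3)}\big).$$

*In particular, (1) is tight up to a constant factor exactly when $\log\kappa=O(d)$.*

Here is an informal explanation of the exponents. The sphere has room for about $\delta^{-(d-1)/2}$ disjoint caps of depth $\delta$. An eluder sequence can also remove a layer of caps and start again, which it can do about $1/\delta$ times before the radius halves. This gives $\delta^{-p}$ points in either case. The positive slope, on the other hand, limits the count to about $d\kappa^2\delta^2$. The two limits meet when $1/\delta$ is of order $\tau$.

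### 4.1 The lower bound

We need a spherical code whose squared inner products are small on average. Its proof is in Appendix A.

**Lemma 4.** *For every $d\ge1$ and $a\ge1$, there is a finite set $U$ of at least $d\,a^{(d-1)/2}$ unit vectors in $\mathbb R^d$ such that, for all $u\in U$,*

$$\langle u,v\rangle\le1-\frac1{512a}\quad\text{for all }v\in U\setminus\{u\},\qquad\text{and}\qquad\sum_{v\in U}\langle u,v\rangle^2\le17\,a^{(d-1)/2}.$$

*Proof of Theorem 2(ii).* Let $c_0:=2^{-13}$ and suppose $T\ge1/c_0$. Set

$$a:=\min\{c_0T,\tau\}\ge1,\qquad\delta:=\frac1{512a},\qquad q:=1-\delta,\qquad h:=\frac2\delta,\qquad t:=qh=h-2.$$

Then

$$\frac T{2h}=\frac{4c_0T}a\ge2+\frac{c_0T}\tau. \tag{4}$$

Let $\mathcal F$ consist of the functions $f_\theta(x):=\lambda(\langle\theta,x\rangle-t)$ with $\|\theta\|\le T/2$. It has rank at most $d$. It is contained in $\mathcal F^{\mathrm{leaky}}$ because $t\le T/2$. With center $f^\star:=f_0$, we have

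$$f_\theta(x)-f^\star(x)=\begin{cases}\langle\theta,x\rangle/\kappa&\text{if }\langle\theta,x\rangle\le t,\\[2pt] 2+t/\kappa&\text{if }\langle\theta,x\rangle=h.\end{cases} \tag{5}$$

*The sequence.* Let $J:=0$ in the star case, and $J:=\lfloor\log(T/(2h))/\log(1/q)\rfloor$ in the eluder case. Take $U$ from Lemma 4. For $0\le k\le J$ and $u\in U$, define

$$x_{k,u}:=q^{J-k}u,\qquad\theta_{k,u}:=h\,q^{k-J}u.$$

These satisfy $\|x_{k,u}\|\le1$ and $\|\theta_{k,u}\|\le T/2$. Order the indices by increasing $k$, and arbitrarily within each $k$.

The sequence has length $(J+1)|U|\ge\Phi(c_0T)$. This is immediate in the star case. In the eluder case, $\log(1/q)\le2\delta$ and (4) give $J+1\ge256\,a\log(2+c_0T/\tau)$, which suffices.

*The witness conditions.* We have $\langle\theta_{k,u},x_{l,v}\rangle=h\,q^{k-l}\langle u,v\rangle$. On the diagonal this equals $h$, so the difference (5) exceeds $1$.

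If $(l,v)\prec(k,u)$, then either $l<k$, or $l=k$ and $\langle u,v\rangle\le q$. Either way the inner product is at most $qh=t$. By (5) and Lemma 4,

$$\sum_{(l,v)\prec(k,u)}\big(f_{\theta_{k,u}}-f^\star\big)(x_{l,v})^2\ \le\ \frac{h^2}{\kappa^2}\cdot17a^{(d-1)/2}\sum_{r=0}^Jq^{2r}.$$

The last sum is $1$ in the star case, and at most $1/\delta=2^9a$ in the eluder case. Since $h=2^{10}a$, the right side is at most $17\cdot2^{29}a^{p+2}/\kappa^2$ in both cases. By (3), this is at most $M:=17\cdot2^{29}$.

Lemma 1 now gives a witness of length at least $\Phi(c_0T)/(4M)$. The claim follows with $c:=1/(4M)$, which is smaller than $c_0$. ∎

### 4.2 The upper bound

Monotonicity forces the weight vectors of a witness to be separated from each other by hyperplanes, with a margin. The first lemma bounds the size of such a configuration. It allows two different norms, because the relevant norm changes along an eluder sequence. Its proof is in Appendix B.

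**Lemma 5.** *Let $n\in\{d,d+1\}$, and let $P\preceq Q$ be positive definite $n\times n$ matrices with $\det Q\le e^n\det P$. Let $z_1,\dots,z_m$ lie in a $d$-dimensional affine subspace of $\mathbb R^n$, and let $y_1,\dots,y_m\in\mathbb R^n$. Suppose that $\|z_i\|_P\le\alpha$ and $\|y_i\|_{Q^{-1}}\le\beta$ for all $i$, and let $0<\gamma\le\alpha\beta$. Say that $i$* **cuts off** *$j$ if $\langle z_i-z_j,y_i\rangle\ge\gamma$.*

*In the eluder case, assume that of any two distinct indices, at least one cuts off the other. In the star case, assume that each cuts off the other. Then*

$$m\le11\,(44\,\alpha\beta/\gamma)^p.$$

The second lemma reduces a whole witness to pieces of this kind. Consider vectors $w_i,\phi_i\in\mathbb R^n$, for $i\in[m]$, that satisfy

$$\|w_i\|\le2T,\qquad\|\phi_i\|\le\sqrt2,\qquad|\langle w_i,\phi_i\rangle|>1,\qquad\sum_{j\prec i}\langle w_i,\phi_j\rangle^2\le\kappa^2. \tag{6}$$

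Call $I\subseteq[m]$ an **$A$-block** if there are positive definite matrices $P\preceq Q$ with $\det Q\le e^n\det P$ such that $\|w_i\|_P\le2$ and $\|\phi_i\|_{Q^{-1}}\le A$ for all $i\in I$.

**Lemma 6.** *Let $n\in\{d,d+1\}$, $T\ge1$ and $C_0\ge2$, and assume (6). Suppose that for every $A\ge1/2$, every $A$-block has at most $C_0(C_0A)^p$ elements. Then $m\le C_1\Phi(C_1T)$, where $C_1$ depends only on $C_0$.*

The proof is in Appendix C.

*Proof of Theorem 2(i).* Take a witness at scale $1$, and apply Lemma 1 with $\rho_{ij}=4\Delta_{ij}^2$. At the cost of a factor $16$ in length, we may assume that $|\Delta_{ij}|\le1/2$ whenever $j\prec i$.

Put $w_i:=w(f_i)-w(f^\star)$ and $\phi_i:=\phi(x_i)$. The slope bounds give

$$\kappa^{-1}|\langle w_i,\phi_j\rangle|\le|\Delta_{ij}|\le|\langle w_i,\phi_j\rangle|,$$

so (6) holds with $n=d$.

Let $\xi_j\in\{\pm1\}$ be the sign of $\Delta_{jj}$. For $j\prec i$,

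$$\xi_j\big(f_j(x_j)-f_i(x_j)\big)=\xi_j(\Delta_{jj}-\Delta_{ij})>1/2.$$

Since $\sigma$ is nondecreasing and $1$-Lipschitz, this implies $\langle w_j-w_i,\xi_j\phi_j\rangle>1/2$.

On an $A$-block with $A\ge1/2$, apply Lemma 5 with $z_i=w_i$, $y_i=\xi_i\phi_i$ and $(\alpha,\beta,\gamma)=(2,A,1/2)$. The block has at most $11(176A)^p$ elements. Lemma 6 with $C_0=176$ completes the proof. ∎

## 5 From linear functions to the ReLU

Because of the bias, Theorem 2(i) bounds $\mathcal F^{\mathrm{leaky}}$ only with $d+1$ in place of $d$, which changes the exponent. The next theorem shows that the extra coordinate does not contribute. It answers Question 2.

**Theorem 7.** *There are absolute constants $c,C>0$ such that in both cases, for all $d\ge1$, $\kappa\in[1,\infty]$ and $T\ge1/c$,*

$$c\,\Phi(cT)\ \le\ \mathsf{dim}(\mathcal F^{\mathrm{leaky}},\varepsilon)\ \le\ C\,\Phi(CT).$$

The lower bound is Theorem 2(ii). The upper bound is proved in Appendix D. There we show that each block can be counted in a $d$-dimensional space, either of inputs or of rescaled weights.

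Take $\kappa=\infty$ and absorb the factor $d$ into the base of the power. For $R/\varepsilon$ above an absolute constant, and with new absolute constants $c$ and $C$, we obtain

$$\Big(\frac{cR}\varepsilon\Big)^{\frac{d+1}2}\le\mathsf{Edim}(\mathcal F^{\mathrm{relu}},\varepsilon)\le\Big(\frac{CR}\varepsilon\Big)^{\frac{d+1}2},\qquad c\Big(\frac{cR}\varepsilon\Big)^{\frac{d-1}2}\le\mathsf{Sdim}(\mathcal F^{\mathrm{relu}},\varepsilon)\le C\Big(\frac{CR}\varepsilon\Big)^{\frac{d-1}2}.$$

**Comparison with prior work.** Theorem 7 of [11] states the lower bound $(R/(4\varepsilon))^{d/2}$ for both quantities. For the eluder dimension, our bound improves the exponent by $1/2$, and no further improvement is possible.

For the star number, our upper bound shows that the stated exponent must be corrected to $(d-1)/2$. The proof in [11] takes the packing number of the unit sphere of $\mathbb R^d$ to be at least $\delta^{-d}$, whereas for fixed $d$ it has order $\delta^{-(d-1)}$. The exponential separation between eluder dimension and rank shown there is unaffected.

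## 6 Fixed centers versus pairs

The proof of Theorem 2(i) compares $f_i$ with $f_j$ through their common center. Without a common center, the improvement over (1) disappears.

**Theorem 8.** *For all $d\ge1$, $1\le\kappa<\infty$ and $T\ge3\kappa^2$, some class with $\mathcal M_\mu^L\text{-}\mathsf{rk}(\mathcal F,R)\le d$ satisfies*

$$\mathsf{Edim}^{\mathrm{pair}}(\mathcal F,\varepsilon)\ \ge\ \frac12\,d\,\kappa^2\log\frac T{3\kappa^2}.$$

*Proof.* Set $t:=\kappa^2$ and $q:=t/(t+2)$. Let $\sigma$ be continuous, with slope $1$ on $[t,t+2]$ and slope $1/\kappa$ elsewhere. Let $\mathcal F:=\{x\mapsto\sigma(\langle\theta,x\rangle):\|\theta\|\le T\}$ on $\mathcal B_d(1)$.

Put $J:=\lfloor\log(T/(t+2))/\log(1/q)\rfloor$. For each standard basis vector $u$ and each $0\le k\le J$, take the input and the pair of weights

$$x_{k,u}:=q^{J-k}u,\qquad\theta_{k,u}:=(t+2)\,q^{k-J}u,\qquad\theta'_{k,u}:=t\,q^{k-J}u.$$

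All norm constraints hold. Order the indices by increasing $k$.

At its own input, a pair differs by $\sigma(t+2)-\sigma(t)=2$. At an input on another axis, it differs by $0$. At the input $x_{k-r,u}$ with $r\ge1$, both arguments of $\sigma$ are at most $t$, so the pair differs by $2q^r/\kappa$. The sum of squares over earlier inputs is therefore at most

$$\frac4{\kappa^2}\cdot\frac{q^2}{1-q^2}=\frac t{t+1}<1.$$

So the sequence is a witness of length $d(J+1)$. The bound follows from $\log(1/q)\le2/t$ and $t+2\le3t$. ∎

The upper bound (1) also holds for $\mathsf{Edim}^{\mathrm{pair}}$ [11, Sec. 2 and Prop. 4]. For $T\ge9\kappa^4$, the worst case under the original definition is thus $\Theta(d\kappa^2\log T)$ in every dimension.

For $d=1$, the class in Theorem 8 has $\mathsf{Sdim}=O(1)$ and $\mathsf{Edim}=O(\kappa^{2/3}\log T)$, by Theorem 2(i). In low dimension, stating a guarantee with a fixed center can therefore save a power of $\kappa$.

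### 6.1 What remains?

Two ranges are not fully resolved. When $T$ is at most a constant multiple of $\tau$, the bounds in Theorems 2 and 7 agree only up to a factor $2^{O(d)}$. We also do not determine the worst case of $\mathsf{Edim}^{\mathrm{pair}}$ in low dimension when $T<9\kappa^4$.

## A Proof of Lemma 4

For $d=1$, take $U=\{1\}$. Now let $d\ge2$, and set $\delta:=1/(512a)$ and $N:=\lceil d\,a^{(d-1)/2}\rceil\le2d\,a^{(d-1)/2}$.

Let $u,v$ be independent uniform unit vectors, and let $\varphi:=\arccos(1-\delta)$. Then

$$\Pr[\langle u,v\rangle>1-\delta]=\frac{\int_0^\varphi\sin^{d-2}r\,\mathrm dr}{2\int_0^{\pi/2}\sin^{d-2}s\,\mathrm ds}\le\frac12\sin^{d-1}\varphi\le\frac12(256a)^{-(d-1)/2}.$$

For the first inequality, substitute $\sin r=\sin\varphi\sin s$ and use $\cos r\ge\cos s$. The second uses $\sin^2\varphi\le2\delta$.

Draw $2N$ independent uniform unit vectors, and fix one of them, $u$. We consider two bad events.

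- Some other sample $v$ has $\langle u,v\rangle>1-\delta$. By a union bound, this has probability at most $2d\cdot16^{1-d}\le1/4$.
- The sum of $\langle u,v\rangle^2$ over the other samples exceeds $8N/d$. Each term has mean $1/d$, so by Markov's inequality this has probability at most $1/4$.

Hence, for some outcome, at least $N$ samples avoid both events. Let $U$ be the set of these samples. For every $u\in U$, we have $\sum_{v\in U}\langle u,v\rangle^2\le1+8N/d\le17a^{(d-1)/2}$. ∎

## B Proof of Lemma 5

Replace $z_i$ by $Q^{1/2}z_i/\alpha$, $y_i$ by $Q^{-1/2}y_i/\beta$, and $P$ by $Q^{-1/2}PQ^{-1/2}$. We may then assume that

$$P\preceq\mathrm{Id},\qquad\det P\ge e^{-n},\qquad\|z_i\|_P\le1,\qquad\|y_i\|\le1.$$

The margin becomes $\delta:=\gamma/(\alpha\beta)\in(0,1]$.

Let $H$ be the affine subspace containing the $z_i$, and let $H_0$ be its direction space. Define

$$B:=\{v\in H_0:\|v\|\le1\},\qquad E:=\{v\in H_0:\|v\|_P\le1\},\qquad K:=\mathrm{conv}\{z_1,\dots,z_m\}.$$

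All volumes below are $d$-dimensional.

**The available volume.** Let $z_0$ minimize $\|\cdot\|_P$ on $H$. It is $P$-orthogonal to $H_0$, so $K\subseteq z_0+E$. Since $B\subseteq E$, we get $K+B\subseteq z_0+2E$.

By Cauchy interlacing, the compression of $P$ to $H_0$ has determinant at least the product of the $d$ smallest eigenvalues of $P$. That product is at least $\det P$, because every eigenvalue is at most $1$. Hence $\mathrm{vol}(E)\le e^{n/2}\,\mathrm{vol}(B)$, and

$$\mathrm{vol}(K+B)\le2^de^{(d+1)/2}\,\mathrm{vol}(B). \tag{7}$$

**Disjoint caps.** Let $\nu_i\in H_0$ be the unit vector along the orthogonal projection of $y_i$ onto $H_0$. If the projection is zero, choose any unit vector in $H_0$. The projection has length at most $1$, so $\langle z_i-z_j,\nu_i\rangle\ge\delta$ whenever $i$ cuts off $j$. Define the cap

$$D_i:=z_i+\{v\in B:\langle v,\nu_i\rangle>1-\delta\}\ \subseteq\ K+B.$$

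If $i$ cuts off $j$, then every $z\in D_i$ satisfies

$$\langle z,\nu_i\rangle>\langle z_i,\nu_i\rangle+1-\delta\ge\langle z_j,\nu_i\rangle+1.$$

So $z\notin z_j+B$, and in particular $z\notin D_j$. The caps are therefore pairwise disjoint in both cases.

Next, $D_i-z_i$ contains the half-ellipsoid

$$\big\{(1-\delta+\delta s)\nu_i+\sqrt\delta\,v\ :\ s>0,\ v\in H_0,\ v\perp\nu_i,\ s^2+\|v\|^2\le1\big\}.$$

Indeed, convexity gives $(1-\delta+\delta s)^2+\delta\|v\|^2\le1-\delta+\delta s^2+\delta\|v\|^2\le1$. Thus

$$\mathrm{vol}(D_i)\ge\tfrac12\,\delta^{(d+1)/2}\,\mathrm{vol}(B). \tag{8}$$

**Eluder case.** Dividing (7) by (8) gives $m\le(4e/\delta)^{(d+1)/2}$, which implies the claim.

**Star case.** Now $z_i$ maximizes $\langle\cdot,\nu_i\rangle$ over $K$, so every $D_i$ is disjoint from $K+(1-\delta)B$. That set lies in $K+B$ and contains $\delta z_1+(1-\delta)(K+B)$. The caps therefore have total volume at most

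$$\big(1-(1-\delta)^d\big)\,\mathrm{vol}(K+B)\le d\,\delta\,\mathrm{vol}(K+B).$$

Together with (7) and (8), this gives $m\le4e\,d\,(4e/\delta)^{(d-1)/2}$. Since $d\le4^{(d-1)/2}$, the right side is at most $11(44/\delta)^{(d-1)/2}$. ∎

## C Proof of Lemma 6

The whole set $[m]$ is a $2T$-block, with $P=Q=T^{-2}\,\mathrm{Id}$. So $m\le C_0(2C_0T)^p$. If $2C_0T\le\tau$, this is at most $2C_0\Phi(2C_0T)$, and we are done.

Assume from now on that $2C_0T>\tau$, so that $\kappa<\infty$. It suffices to bound $m$ by $d\tau^p$ in the star case, and by $d\tau^p\log(2+T/\tau)$ in the eluder case, up to factors depending only on $C_0$.

Set $A:=\tau/C_0$. Then $A\le\kappa/2$, and (3) gives

$$\kappa^2/A^2=C_0^2\,\tau^p,\qquad C_0(C_0A)^p=C_0\,\tau^p. \tag{9}$$

**Star case.** Let

$$V:=\frac1{4T^2}\,\mathrm{Id}+\frac1{\kappa^2}\sum_{j=1}^m\phi_j\phi_j^\top.$$

Call $i$ *heavy* if $\|\phi_i\|_{V^{-1}}>A$, and *light* otherwise. We have

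$$\sum_i\|\phi_i\|_{V^{-1}}^2=\operatorname{tr}\Big(V^{-1}\sum_i\phi_i\phi_i^\top\Big)\le n\kappa^2.$$

By (9), at most $C_0^2\,n\tau^p$ indices are heavy.

For a light index $i$, (6) and Cauchy–Schwarz give

$$\|w_i\|_V^2\le2+\frac{\langle w_i,\phi_i\rangle^2}{\kappa^2}\le2+\frac{A^2}{\kappa^2}\|w_i\|_V^2\le2+\frac14\|w_i\|_V^2.$$

Hence $\|w_i\|_V\le2$, and the light indices form an $A$-block with $P=Q=V$.

If a light index $i$ exists, then $1<|\langle w_i,\phi_i\rangle|\le2A$, so $A\ge1/2$ and the hypothesis applies. There are thus at most $C_0\tau^p$ light indices. In total, $m\le2C_0^2\,n\tau^p\le4C_0^2\,d\tau^p$.

**Eluder case.** For $1\le i\le m+1$, let

$$V_i:=\frac1{4T^2}\,\mathrm{Id}+\frac1{\kappa^2}\sum_{j<i}\phi_j\phi_j^\top.$$

By (6), $\|w_i\|_{V_i}^2\le2$ for every $i\in[m]$. The matrix determinant lemma and the AM–GM inequality give

$$\sum_{i=1}^m\log\Big(1+\frac{\|\phi_i\|^2_{V_i^{-1}}}{\kappa^2}\Big)=\log\frac{\det V_{m+1}}{\det V_1}\le n\Lambda,\qquad\text{where }\ \Lambda:=\log\Big(1+\frac{8T^2m}{n\kappa^2}\Big).$$

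Call $i$ *heavy* if $\|\phi_i\|_{V_i^{-1}}>A$, and *light* otherwise. Since $A\le\kappa/2$, each heavy index contributes at least $A^2/(2\kappa^2)$ to the sum. By (9), at most $2C_0^2\,n\tau^p\Lambda$ indices are heavy.

Group the light indices by the value of $\lfloor n^{-1}\log(\det V_i/\det V_1)\rfloor$. There are at most $1+\Lambda$ nonempty groups. In one such group, let $P$ and $Q$ be the matrices $V_i$ at its first and last index. Then $\det Q\le e^n\det P$, and $P\preceq V_i\preceq Q$ throughout the group. Consequently

$$\|w_i\|_P\le\|w_i\|_{V_i}\le2,\qquad\|\phi_i\|_{Q^{-1}}\le\|\phi_i\|_{V_i^{-1}}\le A,$$

so the group is an $A$-block. Cauchy–Schwarz with respect to $V_i$ again gives $1<|\langle w_i,\phi_i\rangle|\le2A$. The hypothesis therefore applies, and the group has at most $C_0\tau^p$ elements.

Adding the two counts yields $m\le3C_0^2\,n\tau^p(1+\Lambda)$. Put $y:=m/(n\tau^p)$. By (3),

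$$\Lambda=\log\big(1+8yT^2/\tau^2\big)\le\log(1+8y)+2\log(2+T/\tau).$$

Hence

$$y\le3C_0^2\big(1+\log(1+8y)+2\log(2+T/\tau)\big).$$

There is a constant $C'$, depending only on $C_0$, such that $3C_0^2\log(1+8y)\le y/2+C'$ for all $y\ge0$. It follows that $y\le C''\log(2+T/\tau)$, where $C''$ depends only on $C_0$. Since $n\le2d$, this is the required bound. ∎

## D Proof of Theorem 7

Only the upper bound remains. After normalization, $\lambda(s)=\kappa^{-1}s+(1-\kappa^{-1})s_+$, where $s_+:=\max\{s,0\}$. For all real $s,s'$, this gives

$$|s_+-s'_+|\ \le\ |\lambda(s)-\lambda(s')|\ \le\ |s_+-s'_+|+\kappa^{-1}|s-s'|. \tag{10}$$

Take a witness at scale $1$, and apply Lemma 1 with $\rho_{ij}=400\Delta_{ij}^2$. At the cost of a factor $1600$ in length, we may assume that

$$\sum_{j\prec i}\Delta_{ij}^2\le\frac1{400}\qquad\text{for all }i. \tag{11}$$

Let $g_i,g^\star\in\mathbb R^{d+1}$ be the parameters $(\theta,b)$ of $f_i$ and $f^\star$. Put

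$$\phi_j:=(x_j,1),\qquad w_i:=g_i-g^\star,\qquad s_{ij}:=\langle g_i,\phi_j\rangle,\qquad s_j^\star:=\langle g^\star,\phi_j\rangle.$$

As in Section 4.2, the slope bounds imply (6), now with $n=d+1$. We split the indices into three types.

**Type 1: $s_j^\star>1/20$.** For such $j$ and any $i$ with $j\prec i$, (10) and (11) give $|(s_{ij})_+-s_j^\star|\le1/20$. So $s_{ij}>0$, and $\Delta_{ij}=\langle w_i,\phi_j\rangle$. Also $|\langle w_j,\phi_j\rangle|>1$. These indices therefore form a witness at scale $1$ for linear functions on $\mathbb R^{d+1}$.

**Type 2: not of type 1, and $|\langle w_j,\phi_j\rangle|>\kappa/2$.** This type is empty if $\kappa=\infty$. Otherwise, (11) and the lower slope bound give $\sum_{j\prec i}\langle w_i,\phi_j\rangle^2\le\kappa^2/400$. These indices therefore form a witness at scale $\kappa/2\ge1/2$ for linear functions on $\mathbb R^{d+1}$.

Apply Theorem 2(i) to linear functions, with dimension $d+1$, norm bound $\sqrt2\,T$ and scale $1/2$. Types 1 and 2 together have $O(d)$ indices in the star case, and $O(d\log(2+T))$ indices in the eluder case.

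Both counts are $O(\Phi(T))$. To see this, let $a:=\min\{T,\tau\}\ge1$. In the star case, $d\le\Phi(T)$. In the eluder case, $2+T\le2a(2+T/\tau)$ and $p\ge1$, so

$$\log(2+T)\le a+\log(2+T/\tau)\le3a^p\log(2+T/\tau).$$

**Type 3: all other indices.** Here $(s_j^\star)_+\le1/20$. The upper bound in (10) gives $|(s_{jj})_+-(s_j^\star)_+|>1/2$. The lower bound in (10), with (11), gives $|(s_{ij})_+-(s_j^\star)_+|\le1/20$ whenever $j\prec i$. Hence, among indices of type 3,

$$s_{jj}>\tfrac12,\qquad\text{and}\qquad s_{ij}\le\tfrac1{10}\ \text{ whenever }j\prec i. \tag{12}$$

Consider an $A$-block of such indices, with $A\ge1/2$ and matrices $P\preceq Q$. We show that it has at most $11(1760A)^p$ elements.

*Case 1: $\|g^\star\|_P\le8$.* Then $\|g_i\|_P\le10$ on the block. The vectors $\phi_i$ lie in a $d$-dimensional affine subspace, since their last coordinate is $1$. For $j\prec i$, (12) gives

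$$\langle\phi_i-\phi_j,g_i\rangle=s_{ii}-s_{ij}\ge\tfrac14.$$

Apply Lemma 5 with the matrices $Q^{-1}\preceq P^{-1}$, whose determinants have the same ratio as those of $P$ and $Q$. Take $z_i=\phi_i$, $y_i=g_i$ and $(\alpha,\beta,\gamma)=(A,10,1/4)$. The block has at most $11(1760A)^p$ elements.

*Case 2: $\|g^\star\|_P>8$.* For $i$ in the block, define

$$r_i:=1+\frac{w_i^\top Pg^\star}{\|g^\star\|_P^2}\in\Big[\frac34,\frac54\Big],\qquad v_i:=\frac{g_i}{r_i}-g^\star.$$

The vector $r_iv_i=w_i-(r_i-1)g^\star$ is the $P$-orthogonal projection of $w_i$ onto $\{v:v^\top Pg^\star=0\}$. So the $v_i$ lie in a $d$-dimensional subspace, and $\|v_i\|_P\le2/r_i\le3$. For $j\prec i$, (12) gives

$$\langle v_j-v_i,\phi_j\rangle=\frac{s_{jj}}{r_j}-\frac{s_{ij}}{r_i}\ge\frac25-\frac2{15}\ge\frac14.$$

Apply Lemma 5 with the matrices $P\preceq Q$, taking $z_i=v_i$, $y_i=\phi_i$ and $(\alpha,\beta,\gamma)=(3,A,1/4)$. The block has at most $11(528A)^p$ elements.

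Lemma 6 with $C_0=1760$ now bounds the number of indices of type 3 by $C_1\Phi(C_1T)$. Adding the three types proves the theorem. ∎
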